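# The limits of importance sampling for vine copula models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much rare event simulation can gain over crude Monte Carlo for corner probabilities of vine copulas when the dimension is part of the input. Let the pair copulas come from a collection of smooth copulas that contains independence and one of the Gaussian, $t$, Clayton, Gumbel, Frank and Joe families. If all of them are Gaussian, a probability $u$ can be estimated in time polynomial in the size of the model and in $\ln(1/u)$. We prove that in every other case crude Monte Carlo has the optimal worst-case cost exponent, under the randomized strong exponential time hypothesis. No algorithm has cost $u^{-\alpha}$ times a polynomial with $\alpha<1$, even if it only has to find $\ln u$ within a constant factor. We then show that the structure of the vine can remove this obstacle. For Clayton C-vines whose parameters satisfy $|1/\delta-1/\delta'|\le 1$, lower corner events become convex after a change of variables, and an importance sampling algorithm runs in polynomial time. This condition is sharp: as soon as two admissible parameters violate it, approximation within an exponential factor is NP-hard.

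**MSC2020 subject classifications**: 65C05, 62H05, 68Q17.

## 1. Introduction

Risk calculations often come down to the probability that all components of a random vector $\boldsymbol X=(X_1,\ldots,X_d)'$ are large at once. If the marginal distribution functions $F_j$ are continuous and $U_j=F_j(X_j)$, this is the upper corner probability
$$u=P(U_1>q_1,\ldots,U_d>q_d)\tag{1}$$
of the copula of $\boldsymbol X$. Lower corner probabilities are obtained by reversing the inequalities. A standard model in higher dimensions is the regular vine copula, which is assembled from $d(d-1)/2$ bivariate pair copulas, cf. Bedford and Cooke [7] and Aas et al. [1]. Its two basic structures are the D-vine and the C-vine.

Crude Monte Carlo needs on the order of $1/u$ samples to estimate (1), and importance sampling is meant to avoid this cost. Cheng, Fuh and Pang [9] transform a copula model into simpler random variables and choose the exponential tilting of smallest variance. They prove logarithmic efficiency or bounded relative error for bivariate normal, $t$ and Clayton models, and they report large variance reductions for vines of dimension three and four. They close by noting a tension between variance reduction and computing time, and ask for algorithms that do well in both respects.

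Most efficiency theorems fix the model and let the thresholds grow, cf. Arbenz et al. [4], Botev [8], and Deo and Murthy [12]. Guarantees with an explicit dependence on the dimension are known for log-concave integrands, cf. Applegate and Kannan [3] and Lovász and Vempala [18], and for Gaussian events with a smooth boundary and one dominating point, cf. Wang et al. [20]. On the negative side, there are limitations for black-box systems, cf. Arief et al. [5], and NP-hardness for networks with freely chosen conditional probability tables, cf. Dagum and Luby [11]. These results do not decide the question for vines. A vine is fully explicit, its building blocks come from a few smooth families, and the event (1) is a rectangle.

This paper answers the question of [9] in the worst case, and has three parts. First, we show that any non-Gaussian pair copula, together with any standard family, lets a D-vine test a Boolean formula with almost no loss of probability. Second, we deduce a dichotomy under the strong exponential time hypothesis: the best cost exponent is zero for Gaussian pair copulas and one otherwise. This holds even for vines built from independence and a single positively dependent family. Third, we give a polynomial-time importance sampler for a large class of Clayton C-vines and find the exact parameter boundary at which the problem becomes NP-hard.

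Section 2 interprets the conditional inverse method as a circuit and states the embedding theorem. Section 3 contains the dichotomy and the results on Clayton C-vines. Section 4 gives examples, and Section 5 concludes. The proofs are in two appendices.

## 2. The Conditional Inverse Method as a Circuit

All vines are simplified, that is, their pair copulas do not depend on the conditioning values. We call a pair copula $C$ *smooth* if it is $C^\infty$ with positive density on $(0,1)^2$, and $\partial_1C(u,\cdot)$ and $\partial_2C(\cdot,u)$ map $(0,1)$ onto itself for each $u$.

A *library* $\mathcal F$ is a set of smooth pair copulas that contains the independence copula $\Pi$ and is closed under the transposition $C^t(u,v)=C(v,u)$. Each member has a finite description, such as a family name and rational parameters. We count $\Pi$ as Gaussian.

We assume that the library can express strong dependence. Precisely, $\mathcal F$ is *regular* if, for all small rational $\varepsilon>0$, it contains an exchangeable copula $C_\varepsilon$, with a description computable from $\varepsilon$ in polynomial time, such that the following hold.

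**(A1)** There are a smooth function $\sigma>0$ and a distribution function $L$ with a smooth, positive, even density such that, locally uniformly in $(u,x)\in(0,1)\times\mathbb R$,
$$\partial_1C_\varepsilon\big(u,\,u+\varepsilon\sigma(u)x\big)=L(x)+O(\varepsilon).$$

**(A2)** There is $c>0$ such that, for each $\gamma>0$ and all sufficiently small $\varepsilon$, a pair $(U,V)\sim C_\varepsilon$ satisfies
$$P\Big(U>\gamma,\ |U-V|+|\partial_1C_\varepsilon(U,V)+\partial_2C_\varepsilon(U,V)-1|>\varepsilon^c\Big)\le\varepsilon^c.$$

We call $(C_\varepsilon)$ *light-tailed* if the right side in (A2) can be replaced by $\exp(-\varepsilon^{-c})$.

**Proposition 1.** *A library is regular if it contains the strongly positively dependent members of one of the following families, or their survival copulas: Gaussian, $t$ with fixed degrees of freedom, Clayton, Gumbel, Frank, Joe. The Gaussian, Gumbel, Joe and survival Clayton families are light-tailed.*

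Appendix 2 contains the proof.

We recall the conditional inverse method for a D-vine with pair copulas $C_{ij}$, $i<j$, from [1]. A related graph representation is given by Cheng et al. [10]. Let $V_1,\ldots,V_d$ be independent uniform variables. After $U_1,\ldots,U_{j-1}$ have been generated, *slot* $i$ holds the conditional distribution function $F(U_i\mid U_{i+1},\ldots,U_{j-1})$.

In the $j$th *pass*, a *carrier* starts with the value $V_j$ and visits slots $1,\ldots,j-1$ in order. If the carrier holds $a$ and slot $i$ holds $b$, their new values $v$ and $b^*$ are given by
$$\partial_1C_{ij}(b,v)=a,\qquad b^*=\partial_2C_{ij}(b,v).\tag{2}$$
The pair $(b,v)$ has law $C_{ij}$. The final value of the carrier is $U_j$, which is stored in slot $j$. When $C_{ij}=\Pi$, the visit changes nothing. A D-vine is therefore a circuit of two-input gates, and our first theorem shows what such a circuit can do.

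**Theorem 1.** *Let $\mathcal F$ be a regular library with a non-Gaussian member $C$. Fix $k\ge3$, $\eta\in(0,1)$ and a rational $q\in(0,1)$. For all large $n$, every $k$-CNF formula $\phi$ in $n$ variables can be converted into a D-vine over $\mathcal F$ and rational thresholds, with $q_j=q$ for all $j>4n+20$, such that*
$$u\ge2^{-(1+\eta)n}\ \text{ if $\phi$ is satisfiable},\qquad u\le2^{-n^2}\ \text{ otherwise}.$$
*The conversion takes polynomial time, given $O(\ln n)$ digits of finitely many real constants that do not depend on $n$ or $\phi$. It uses only $\Pi$, $C$, $C^t$ and the copulas $C_\varepsilon$. In the light-tailed case every $\varepsilon$ used is at least $n^{-O(1)}$.*

Appendix 1 contains the proof. The idea that an arbitrary nonlinearity, combined with linear operations, suffices for computation is due to Lloyd [17]. The difficulty here is that the gates preserve the uniform distribution, so each variable with a prescribed value has to be paid for in probability. The construction prescribes only five variables and reuses them throughout.

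## 3. Importance Sampling for Vine Copula Models

An *instance* consists of a vine, its pair copulas and rational thresholds. We write $\ell\ge d$ for the length of its description. The positive results use the following known fact.

**Fact 1** ([3, 18]). *Let $K\subset\mathbb R^d$ be a convex body given by a weak membership oracle, containing a known ball of radius $r_0$ and contained in a known ball of radius $R_0$. Let $f$ be a log-concave function on $K$, given by an oracle, with $\max f/\min f\le e^B$. In time polynomial in $d$, $\ln(R_0/r_0)$, $B$ and $1/\zeta$, one can sample the density proportional to $f$ within total variation distance $\zeta$, and one can estimate $\int_Kf$ within relative error $\zeta$ with probability $3/4$.*

### 3.1. Importance Sampling for General Vines

We ask very little of an estimator. Call $\alpha\ge0$ *attainable* for a class of instances if there are $A\ge1$, a polynomial $\pi$ and a randomized algorithm with the following property. On each instance, with probability at least $3/4$, it stops within $\pi(\ell)u^{-\alpha}$ steps and returns $\hat u$ with
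$$u^A/2\le\hat u\le2u^{1/A}.\tag{3}$$
Crude Monte Carlo achieves (3) with $A=1$ from $O(1/u)$ samples, each requiring $O(d^2)$ evaluations of conditional distribution functions and their inverses. In this sense its exponent is one.

Let $s_k$ be the infimum of those $s$ for which $k$-SAT on $n$ variables has a bounded-error randomized algorithm with running time $O(2^{sn})$, and let $s_\infty=\sup_ks_k$. The randomized *strong exponential time hypothesis* (SETH) states that $s_\infty=1$, cf. Impagliazzo and Paturi [13].

**Theorem 2.** *Let $\mathcal F$ be a regular library, and consider the probabilities (1) for regular vines over $\mathcal F$.*

*(i) If $\mathcal F$ consists of Gaussian copulas, given by rational correlations, then $u$ can be estimated within relative error $\zeta$ in randomized time polynomial in $\ell$, $1/\zeta$ and $\ln(1/u)$. Every $\alpha>0$ is attainable.*

*(ii) If $\mathcal F$ has a non-Gaussian member, every attainable exponent satisfies $\alpha\ge s_\infty$, already for D-vines. Under SETH, no $\alpha<1$ is attainable. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, (3) cannot be achieved in time polynomial in $\ell$ and $\ln(1/u)$.*

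Part (i) is a standard consequence of Fact 1 and is included for comparison. Part (ii) covers all methods, including adaptive importance sampling, splitting and Markov chain Monte Carlo. In terms of the work-normalized variance used in [9], it takes the following form.

**Corollary 1.** *Assume SETH, and let $\mathcal F$ be as in Theorem 2(ii). Suppose that a method spends time at most $T_0$ on set-up and then produces independent, nonnegative, unbiased replications $Z$ for $u$, each in time at most $T_1$. For every $\alpha<1$ and every polynomial $\pi$, there are D-vine instances on which*
$$T_0+T_1\,\frac{E[Z^2]}{u^2}>\pi(\ell)\,u^{-\alpha}.$$

Both results are proved in Appendix 2.

**Remark 1.** Passing to survival copulas gives the same conclusions for lower corner events and all the families in Proposition 1. The hard instances have dimension polynomial in $n$, so there is no conflict with efficiency theorems for a fixed model. With normal margins of suitable means, their events are equal upper corner events $\{X_1>p,\ldots,X_d>p\}$.

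### 3.2. Importance Sampling for Clayton C-Vines

We now consider a C-vine with roots $1,2,\ldots,d$, in which each pair copula is either $\Pi$ or a Clayton copula. We seek
$$u=P(U_1\le q_1,\ldots,U_d\le q_d),\qquad 0<q_j\le1,\tag{4}$$
the probability of the corner in which Clayton copulas are tail dependent. Taking some $q_j=1$ covers factor copulas with Clayton links, cf. Krupskii and Joe [16].

Fix $j$. Let $i_1<\cdots<i_m<j$ be the roots joined to $j$ by a Clayton copula, and let $\delta_1,\ldots,\delta_m$ be the corresponding parameters. The condition that we need, for every $j$, is
$$\frac1{\delta_{l+1}}\le1+\frac1{\delta_l},\qquad l=1,\ldots,m-1.\tag{5}$$
The $d$-variate Clayton copula satisfies (5) with equality, cf. Stöber et al. [19].

**Proposition 2.** *Let $V_j=F(U_j\mid U_1,\ldots,U_{j-1})$ and $E_j=-\ln V_j$, so that the $E_j$ are independent standard exponential variables. The event in (4) is $\{\boldsymbol E\in K\}$ for an increasing set $K\subset[0,\infty)^d$, and $u\ge\prod_jq_j$. Under (5), the set $K$ is convex.*

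Let $S(x)=\sum_jx_j$, and let $Q_\theta$ be the law of $d$ independent exponential variables with rate $\theta$. This is the hazard rate twisting of Juneja and Shahabuddin [14]. We apply it in stages, as in the annealing algorithms of [18].

**Importance Sampling for Clayton C-Vines**

1. Change of variable: pass to $\boldsymbol E$ and $K$. Set $R=1+\lceil\ln(d/\prod_jq_j)\rceil$.
2. Change of measure: set $\theta_0=1/(dR)$ and $\theta_{i+1}=\min\{1,(1+\frac1{4dR})\theta_i\}$, until $\theta_J=1$. Use $\lceil120(J+1)/\zeta^2\rceil$ independent samples for each average below.
3. Estimate $Q_{\theta_0}(K)$ by crude Monte Carlo. For each $i<J$, sample $x$ from $Q_{\theta_i}(\cdot\mid K)$ by Fact 1 and average the likelihood ratio
$$W_i=(\theta_{i+1}/\theta_i)^d\,e^{-(\theta_{i+1}-\theta_i)S(x)}.$$
4. Return the product $\hat u$ of the $J+1$ averages.

**Theorem 3.** *Under (5), for every $\zeta\in(0,1)$ the algorithm runs in time polynomial in $\ell$ and $1/\zeta$, and $P(|\hat u/u-1|\le\zeta)\ge3/4$.*

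The next theorem shows that the constant $1$ in (5) is the exact boundary of tractability.

**Theorem 4.** *Let $\Delta$ be a set of positive rationals, and consider (4) for all C-vines whose pair copulas are $\Pi$ or Clayton copulas with parameters in $\Delta$.*

*(i) If $|1/\delta-1/\delta'|\le1$ for all $\delta,\delta'\in\Delta$, then Theorem 3 applies to every instance.*

*(ii) Otherwise, there is $c>0$ such that approximating $u$ within a factor $e^{cd}$ is NP-hard.*

Appendix 2 contains the proofs of Proposition 2 and Theorems 3 and 4.

## 4. Examples

**Example 1: Gaussian Copula.** Vines with Gaussian pair copulas have cost exponent zero. The vines simulated in [9] also contain the Clayton copula with $\delta=3$. Adding this one copula to the Gaussian library raises the exponent to one under SETH. The same happens for any smooth non-Gaussian copula, however close it is to a Gaussian one.

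**Example 2: $t$ Copula.** Gaussian members are not needed for the lower bound. Theorem 2(ii) applies to the library consisting of $\Pi$ and the $t$ copulas with five degrees of freedom and positive correlation.

**Example 3: Clayton Copula.** Take $\Pi$ and all Clayton copulas with Kendall's tau at least $1/3$, that is, with $\delta\ge1$. Lower corner probabilities of C-vines can then be estimated in polynomial time. For D-vines with the same library and the same corner, crude Monte Carlo has the optimal exponent under SETH, even when the parameters are polynomially bounded in $d$. Among C-vines, $\Delta=\{3,\,0.75\}$ is tractable, whereas $\Delta=\{3,\,0.74\}$ is NP-hard.

## 5. Conclusions

Under SETH, the tension between variance reduction and computing time observed in [9] cannot be removed for general vines: among regular libraries, only Gaussian ones allow a better exponent than crude Monte Carlo. Fast and accurate algorithms have to use further structure. Clayton C-vines have such structure, up to an exact parameter boundary.

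The lower bounds concern the worst case and say nothing about a particular fitted model. We have not tested the algorithm numerically. Two questions remain open. Theorem 2 uses strongly dependent pair copulas, while Theorem 4 gives NP-hardness with fixed and arbitrarily weak dependence; we do not know whether the exponent is still one when the dependence is bounded. We also do not know which other families give tractable C-vines.

## Appendix 1: Proof of Theorem 1

Let $\kappa=L^{-1}$, so that $\kappa(1-a)=-\kappa(a)$. To *reflect* a value $a$ is to replace it by $1-a$. With $v$ and $b^*$ as in (2), define
$$T_C(a,b)=(1-b^*,\,v).$$
This map is smooth on $(0,1)^2$. It preserves the uniform distribution, because $(b,v)\sim C$ makes $b^*$ and $v$ independent and uniform. Equation (2) gives $T_\Pi(a,b)=(1-b,a)$ and $T_{C^t}(b^*,v)=(1-a,b)$. Hence $T_C^{-1}$ is $T_{C^t}$ with the first coordinate reflected before and after.

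**Step 1. Two properties of the gates.** First, locally uniformly on $(0,1)^2$,
$$T_{C_\varepsilon}(a,b)=\big(a+O(\varepsilon),\ b+\varepsilon\sigma(b)\kappa(a)+O(\varepsilon^2)\big).\tag{6}$$
Indeed, (A1), monotonicity in $v$ and $L'>0$ give $v=b+\varepsilon\sigma(b)x$ with $x=\kappa(a)+O(\varepsilon)$. Then $b=v+\varepsilon\sigma(v)(-x+O(\varepsilon))$. By exchangeability and (A1), $b^*=\partial_1C_\varepsilon(v,b)=1-a+O(\varepsilon)$.

Second, one of the two functions $\kappa(T_C(a,b)_m)$, $m=1,2$, is not affine in $(\kappa(a),\kappa(b))$. To see this we use the Darmois–Skitovich theorem [15]: if two linear forms in independent variables are independent, then each variable with a nonzero coefficient in both is normal.

Suppose that both functions are affine. For uniform $(a,b)$ they give independent affine forms $Y_1,Y_2$ in the independent variables $X_1=\kappa(a)$ and $X_2=\kappa(b)$, and $C$ is the copula of $(X_2,Y_2)$. The coefficient of $X_1$ in $Y_2$ is positive, since $v$ increases with $a$. The coefficient of $X_2$ in $Y_2$ is nonzero, since $C\ne\Pi$. As $Y_1$ is not constant, one of the $X_i$ is normal. Both have law $L$, so $(X_2,Y_2)$ is normal and $C$ is Gaussian, a contradiction.

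Choose a point where the non-affine function has a nonzero Hessian in the $\kappa$-coordinates, and subtract its tangent plane. After rescaling, we obtain $m\in\{1,2\}$, $p^0\in(0,1)^2$, $e\in\mathbb R^2$ and a function
$$\Psi(p)=\lambda_0+\lambda_1\kappa(p_1)+\lambda_2\kappa(p_2)+\lambda_3\kappa(T_C(p)_m)$$
such that
$$\Psi(p^0)=0,\qquad\nabla\Psi(p^0)=0,\qquad\tfrac12e'\nabla^2\Psi(p^0)e=1.\tag{7}$$
Let $H$ be one plus the sum of the absolute values of the four terms of $\Psi(p^0)$.

**Step 2. Constants and the good event.** Choose $r,R>0$ with $L(R-r)-L(3r)\ge2^{-1-\eta/3}$. Choose a rational $\gamma>0$ with $1-2\gamma\ge2^{-\eta/3}$, so small that $[3\gamma,1-3\gamma]$ contains $q$, $L(1)$, $L(\pm R)$ and the coordinates of $p^0$ and $T_C(p^0)$. From now on, implied constants do not depend on $n$ or $\phi$.

The vine will run a program on $N=n+5$ registers. Let $M\ge N$ be an integer bound, polynomial in $n$, on the number of its instructions, and put $\tau=M^{-4}$. The dimension will be $d=O(MN)$. Choose a rational $\varepsilon_0$ such that
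$$\omega:=\varepsilon_0^c\le\tau^8,\qquad 2d^2\beta_0\le2^{-n^2},$$
where $\beta_0$ is the bound in (A2) at $\varepsilon_0$. We can take $\varepsilon_0=2^{-O(n^2)}$, and $\varepsilon_0=n^{-O(1)}$ in the light-tailed case.

Copies of $C_{\varepsilon_0}$, called *wiring gates*, will move values between slots. Let $G$ be the event that every wiring gate with $\max(b,v)>\gamma$ satisfies
$$|v-b|\le\omega,\qquad|b^*-(1-a)|\le\omega.\tag{8}$$
At each such gate $(b,v)\sim C_{\varepsilon_0}$. Thus (A2), exchangeability and a union bound give $P(G^c)\le2^{-n^2}$. Steps 3–6 are deterministic statements on $G$. Pair copulas that are not specified are $\Pi$.

**Step 3. Loading the registers.** Let $(s_-,s_+)\subset(2\gamma,1-2\gamma)$. To load a register with a value in this interval, use four consecutive variables, numbered $1,\ldots,4$ here. Place wiring gates at the pairs $(1,3)$, $(2,3)$ and $(2,4)$, and use the thresholds
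$$1-s_+,\quad\gamma,\quad\gamma,\quad s_-.$$
Then $U_1=V_1$ and $U_2=V_2$. In the third pass the carrier picks up $V_1$, leaves $1-V_1$ in slot 2 and ends with $V_2$, up to the errors in (8). In the fourth pass it picks up the content of slot 2.

If the four thresholds are exceeded, then (8) applies at all three gates: at the first two because $b>\gamma$, and at the last because $v=U_4>\gamma$. Hence
$$|U_4-(1-V_1)|\le3\omega,\qquad s_-<U_4<s_++3\omega.\tag{9}$$
Conversely, suppose that $s_-+3\omega<1-V_1<s_+$ and $V_2>2\gamma$. Then $b>\gamma$ at all three gates, and the four thresholds are exceeded.

Slot 4 is the register, and the other three slots are never used again. We do this $N$ times, which uses the first $4n+20$ variables. All later thresholds equal $q$.

**Step 4. Applying gates to registers.** Suppose that $N$ live slots hold $w_1,\ldots,w_N\in[2\gamma,1-2\gamma]$, in this order. Make a pass with a wiring gate at every live slot. Then retire the oldest live slot and declare the new slot live. By (8), the live slots now hold
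$$(1-w_1,\ldots,1-w_{N-1},\,w_N),$$
each within $2\omega$. The fresh uniform variable is left behind in the retired slot.

Now replace the gate at the $(i+1)$th live slot by any $C'\in\mathcal F$. The carrier reaches it holding $w_i$, within $\omega$. So this pass applies $T_{C'}$ to $(w_i,w_{i+1})$ and then reflects the first $N-1$ entries. A second pass, with wiring gates only, undoes the reflections. Thus two passes apply $T_{C'}$ to any two adjacent registers. After each pass, *the new variable $U_j$ equals the content of the last register.*

The map $T_\Pi$ exchanges two adjacent registers and reflects one of them. Its square reflects both, and its fourth power is the identity. With $O(N)$ such moves among the first $N-1$ positions, we can bring any two of these registers to positions $1,2$, or any one of them to position $N-1$, with prescribed reflections. Afterwards we can undo the moves.

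An *instruction* consists of such moves, one gate, and the reverse moves. It takes $O(N)$ passes. The wiring errors before and after its gate are $O(N\omega)=O(\tau^7)$ in each register. The last register is never moved or reflected.

**Step 5. The program.** The registers are the *data* $w_1,\ldots,w_n$, two *probes* $p_1,p_2$, two *references* $z_1,z_2$ and, in the last position, the *meter* $y$. Load each data register in $(L(-R),L(R))$. Load the other five in the intervals of half-width $\tau^7$ about
$$p_1^0,\quad p_2^0,\quad L(1),\quad L(1),\quad q+H\tau^3.$$
Write $x_i$ for the initial value of $\kappa(w_i)$.

Let $b$ be a probe or the meter, and let $b^\circ$ be $p_1^0$, $p_2^0$ or $q$ accordingly. The instruction "add $t\kappa(a)$ to $b$" applies $T_{C_\varepsilon}$ to $(a,b)$ with $\varepsilon=|t|/\sigma(b^\circ)$, reflecting $a$ before and after if $t<0$. These values of $\varepsilon$ and the endpoints of the loading intervals are rounded to multiples of $\tau^8$. An addition with $\varepsilon=0$ is omitted. By (6), the effect is
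$$b\leftarrow b+t\kappa(a)\frac{\sigma(b)}{\sigma(b^\circ)}+O(t^2+\tau^7),\qquad a\leftarrow a+O(|t|+\tau^7).\tag{10}$$

For $|\xi|\le R+1$, the routine $S_\pm(i,\xi)$ is as follows.

1. For $l=1,2$, add $\tau e_l\kappa(w_i)$ and $-\tau e_l\xi\kappa(z_1)$ to $p_l$.
2. Add $\pm\tau^3\lambda_0\kappa(z_2)$, $\pm\tau^3\lambda_1\kappa(p_1)$ and $\pm\tau^3\lambda_2\kappa(p_2)$ to $y$.
3. Apply $T_C$ to the probes, add $\pm\tau^3\lambda_3\kappa(p_m)$ to $y$, and apply $T_C^{-1}$ to the probes.
4. Repeat item 1 with the opposite signs.

We read the $i$th Boolean variable as true when $x_i>0$. Consider a clause on the set $I$ of variables. It can be false only if $(x_i)_{i\in I}$ lies in the box $\prod_{i\in I}B_i$, where $B_i=[-R-1,0]$ for an unnegated variable and $B_i=[0,R+1]$ for a negated one. Choose $O(1)$ points of this box such that every point of the box is within distance $r$ of one of them.

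For each clause and each chosen point $\xi$, the program performs the following *test*.

1. Run $S_+(i,\xi_i)$ for all $i\in I$.
2. Add $-(H\tau^3+2r^2\tau^5)\kappa(z_2)$ to $y$.
3. Add $(H\tau^3+2r^2\tau^5)\kappa(z_2)$ to $y$.
4. Run $S_-(i,\xi_i)$ for all $i\in I$.

There are $O(n^k)$ instructions, and their number does not depend on $\tau$.

**Step 6. Error analysis.** Suppose that $G$ holds and that the first $4N$ thresholds are exceeded. While the registers stay in $[2\gamma,1-2\gamma]$, the constants in (10) are fixed, and $T_C^{\pm1}$ are Lipschitz. An addition moves each register by $O(\tau)$, and item 3 of a routine has net effect $O(\tau^3)$ on the probes. By induction, every register stays within $O(M\tau)=o(1)$ of its initial value, except that inside item 3 the probes are this close to $T_C(p^0)$. So no register leaves $[2\gamma,1-2\gamma]$.

The registers $y$ and $z_2$ take part only in additions with $t=O(\tau^3)$. Hence
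$$\kappa(w_i)=x_i+O(M\tau),\quad\kappa(z_1)=1+O(M\tau),\quad\kappa(z_2)=1+O(M\tau^3),\quad y=q+O(M\tau^3).$$
By (10), items 1 and 4 of a routine move the probes by $\pm\tau(x_i-\xi)e+O(M\tau^2)$. The main terms of all earlier routines have cancelled, so after item 1 we have
$$p=p^0+\tau(x_i-\xi)e+O(M^2\tau^2).$$
By (7) and Taylor's theorem, $\Psi(p)=\tau^2(x_i-\xi)^2+O(M^2\tau^3)$. By (10), items 2 and 3 then change the meter by
$$\pm\tau^3\Psi(p)+O(M\tau^6)=\pm\tau^5(x_i-\xi)^2+O(M^2\tau^6).$$
Items 2 and 3 of a test change the meter by $\mp(H\tau^3+2r^2\tau^5)+O(M\tau^6)$. The errors over the whole program sum to $O(M^3\tau^6)=O(\tau^5/M)$. Therefore, between these two additions,
$$y=q+\tau^5\Big(\sum_{i\in I}(x_i-\xi_i)^2-2r^2+O(1/M)\Big).\tag{11}$$
At all other times $y\ge q+\tau^3/2$, by the choice of $H$. So the remaining thresholds are all exceeded if and only if (11) exceeds $q$ in every test.

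**Step 7. The probability.** Let $\phi$ be unsatisfiable, and suppose that $G$ and the corner event both hold. By (9), $|x_i|\le R+1$ for all $i$. The assignment read from $x$ violates some clause, so $\sum_{i\in I}(x_i-\xi_i)^2\le r^2$ in one of the tests. Then (11) is less than $q$, a contradiction. Hence $u\le P(G^c)\le2^{-n^2}$.

Now fix a satisfying assignment, and consider the following conditions on the independent variables of the loading blocks:

- $V_2>2\gamma$ in every block;
- in the $i$th data block, $\kappa(1-V_1)$ lies in $(3r,R-r)$ or in $(-R+r,-3r)$, according to the assignment;
- in each of the other five blocks, $1-V_1$ is within $\tau^7/2$ of the prescribed centre.

On $G$, these conditions imply that the first $4N$ thresholds are exceeded and that each $x_i$ has the assigned sign, with $|x_i|\ge2r$. Each clause has a true literal, so every sum in (11) is at least $4r^2$, and the corner event holds. For large $n$,
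$$u\ge2^{-(1+2\eta/3)n}\big((1-2\gamma)\tau^7\big)^5-2^{-n^2}\ge2^{-(1+\eta)n}.$$
The real constants in the construction are needed only to accuracy $O(\tau^8)=n^{-O(1)}$. This completes the proof. $\square$

## Appendix 2: Proofs of Propositions 1–2, Corollary 1, and Theorems 2–4

**Proof of Proposition 1.** Put $\Lambda=\varepsilon^{-1/4}$ and $h=\partial_1C_\varepsilon(u,v)$. Smoothness can be read from the formulas below.

*Gaussian and $t$ copulas.* In the Gaussian case let $F=L=\Phi$ and $s\equiv1$. In the $t$ case let $F=t_\nu$, $L=t_{\nu+1}$ and $s(x)=\sqrt{(\nu+x^2)/(\nu+1)}$. Take $\rho=1-\varepsilon^2/2$ and $\tilde\varepsilon=\sqrt{1-\rho^2}=\varepsilon+O(\varepsilon^3)$. With $X=F^{-1}(u)$, $Y=F^{-1}(v)$ and $Z=(Y-\rho X)/\tilde\varepsilon$, we have
$$\partial_1C_\varepsilon=L\Big(\frac Z{s(X)}\Big),\qquad\partial_2C_\varepsilon=L\Big(\frac{\tilde\varepsilon X-\rho Z}{s(Y)}\Big).$$
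Taylor's theorem gives (A1) with $\sigma(u)=F'(X)s(X)$.

Under $C_\varepsilon$, both $X$ and $Z$ have law $F$. If $|X|,|Z|\le\Lambda$, then $|Y-X|=O(\varepsilon\Lambda)$. Since $1/s$ is bounded and Lipschitz, the two arguments of $L$ then sum to $O(\varepsilon\Lambda^2)=O(\sqrt\varepsilon)$. The excluded probability is $O(\Lambda^{-\nu})$ for the $t$ copula and $O(e^{-\Lambda})$ for the Gaussian copula. This proves (A2), with light tails in the Gaussian case.

*Archimedean copulas.* Let $\delta=1/\varepsilon$. With $\psi$ from the table, put
$$\sigma=1/\psi'\le1,\qquad x=\frac{\psi(v)-\psi(u)}{\varepsilon},\qquad w=e^{-x},\qquad L(x)=\frac1{1+w}.$$

| Family | $\psi(u)$ | $h$ | $J_\varepsilon$ |
|---|---|---|---|
| Clayton | $\ln u$ | $(1+w-u^\delta)^{-1-\varepsilon}$ | $(0,1-\sqrt\varepsilon]$ |
| Gumbel | $-\ln(-\ln u)$ | $(1+w)^{\varepsilon-1}u^{(1+w)^\varepsilon-1}$ | $[e^{-\Lambda},1)$ |
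| Joe | $-\ln(1-u)$ | $(1-(1-v)^\delta)(1+w-(1-v)^\delta)^{\varepsilon-1}$ | $[\sqrt\varepsilon,1)$ |
| Frank | $u$ | $(1-e^{-\delta v})/(1+w-e^{-\delta v}-e^{-\delta(1-u)})$ | $[\sqrt\varepsilon,1-\sqrt\varepsilon]$ |

Let $u\in J_\varepsilon$ and $|x|\le\Lambda$. Then $|v-u|\le\varepsilon^{3/4}$ and $\ln(1+w)\ge e^{-\Lambda}/2$. The terms $u^\delta$, $(1-v)^\delta$, $e^{-\delta v}$ and $e^{-\delta(1-u)}$ are at most $e^{-\Lambda^2/2}$ in the rows where they occur. Taking logarithms gives
$$h=L(x)^{1+O(\varepsilon^{3/4})}.$$
If $u$ stays in a compact set, the exponent is $1+O(\varepsilon)$, which gives (A1).

Evaluating $h$ at $x=\pm\Lambda$ shows that $P(|x|>\Lambda\mid U=u)=O(e^{-\Lambda/2})$ for $u\in J_\varepsilon$. If $U,V\in J_\varepsilon$ and $|x|\le\Lambda$, then the sum of the two absolute values in (A2) is $O(\varepsilon^{3/4})$, because $L(x)+L(-x)=1$. The excluded probability is $O(\sqrt\varepsilon)$, which proves (A2) even without the restriction $U>\gamma$.

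The excluded probability is $O(e^{-\Lambda/2})$ for the Gumbel copula, for the Joe copula on $\{U>\gamma\}$, and for the Clayton copula on $\{U<1-\gamma\}$. Finally, passing to the survival copula replaces $\sigma(u)$ by $\sigma(1-u)$ and leaves the two absolute values in (A2) unchanged. This gives the remaining claims. $\square$

**Proof of Theorem 2.** (i) A vine of Gaussian pair copulas is a Gaussian copula [7]. So $u$ is the standard normal measure of a polyhedron $\{z:\Gamma z\ge a\}$, where $\Gamma$ is the Cholesky factor of the correlation matrix. Its rows are unit vectors, and $\det\Gamma=\prod\sqrt{1-\rho^2}\ge2^{-O(\ell)}$, the product being over the pair copulas.

Convex programming locates the point $z^\circ$ of least norm, and $|z^\circ|^2\le2\ln(1/u)$. With $t=1/|\Gamma^{-1}\mathbf 1|$, the polyhedron contains the ball of radius $t$ about $z^\circ+t\Gamma^{-1}\mathbf 1$, and $\ln(1/t)$ is polynomial in $\ell$. This ball bounds $u$ from below. Truncation at a radius polynomial in $\ell$, $|z^\circ|$ and $1/\zeta$ therefore changes $u$ by a relative amount at most $\zeta/3$, and Fact 1 applies.

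(ii) Let $\alpha$ be attainable, and fix $k$ and $\eta$. Convert $\phi$ by Theorem 1, and run the algorithm for at most $\pi(\ell)2^{\alpha(1+\eta)n}$ steps. Accept if it has stopped with $\hat u\ge2^{-2An-1}$. If $\phi$ is satisfiable, we accept with probability at least $3/4$. If not, (3) gives $\hat u\le2^{1-n^2/A}$, so for large $n$ we accept with probability at most $1/4$.

It remains to supply the $O(\ln n)$ digits required by Theorem 1. We try all the polynomially many possibilities. For each, we reduce the error probability by repetition, use the decision procedure to fix the variables one at a time by adding unit clauses, and check the resulting assignment. With the correct digits, a satisfying assignment is found with high probability if one exists. Wrong digits cannot cause a false acceptance.

The total time is $n^{O(1)}2^{\alpha(1+\eta)n}$. Hence $s_k\le\alpha(1+\eta)$ for all $k$ and $\eta$, and $s_\infty\le\alpha$. If the algorithm runs in time polynomial in $\ell$ and $\ln(1/u)$, the same argument with a polynomial cut-off puts 3-SAT in BPP. $\square$

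**Proof of Corollary 1.** Suppose that the reverse inequality holds on all instances. On the instance of Theorem 1, run the method for $16\pi(\ell)2^{\alpha(1+\eta)n}$ steps. Accept if some replication is at least $2^{-2n-1}$.

In the satisfiable case we obtain at least $15E[Z^2]/u^2$ replications. By the Paley–Zygmund inequality, each is at least $u/2$ with probability at least $u^2/(4E[Z^2])$. So we accept with probability at least $1-e^{-3}$. In the unsatisfiable case, Markov's inequality and a union bound show that we accept with probability at most $2^{O(n)-n^2}$. As above, this gives $s_\infty\le\alpha<1$, contrary to SETH. $\square$

**Proof of Proposition 2.** The Clayton conditional distribution function is
$$h_\delta(a\mid v)=\big(1+v^\delta(a^{-\delta}-1)\big)^{-1-1/\delta}.$$
In a C-vine, $U_j\le q_j$ holds if and only if $V_j\le h_{\delta_m}(\cdots h_{\delta_1}(q_j\mid V_{i_1})\cdots\mid V_{i_m})$, cf. [1]. This constraint is void if $q_j=1$, and it is $E_j\ge-\ln q_j$ if $m=0$. Otherwise put
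$$g_\mu(z)=\ln\big((1+e^z)^\mu-1\big),\qquad\mu_l=\delta_{l+1}(1+1/\delta_l).$$
Substitution turns the constraint into
$$E_j\ge(1+1/\delta_m)\ln(1+e^{z_m}),\tag{12}$$
where
$$z_1=\ln(q_j^{-\delta_1}-1)-\delta_1E_{i_1},\qquad z_{l+1}=g_{\mu_l}(z_l)-\delta_{l+1}E_{i_{l+1}}.$$
Each $g_\mu$ is increasing, so (12) defines an increasing set. Increasing events of independent variables are positively correlated by Harris's inequality, and thus $u\ge\prod_jq_j$.

With $t=1/(1+e^z)$ we have
$$g_\mu'(z)=\mu\,\frac{1-t}{1-t^\mu}.$$
For $\mu\ge1$, the chord slope $(1-t^\mu)/(1-t)$ is nondecreasing in $t$. Since $t$ decreases with $z$, the function $g_\mu$ is convex. Condition (5) says exactly that all $\mu_l\ge1$. By induction each $z_l$ is convex in $\boldsymbol E$, and so is the right side of (12). Hence $K$ is convex. $\square$

**Proof of Theorem 3.** The point $(R,\ldots,R)$ lies in $K$. Otherwise the increasing set $K$ would miss $[0,R]^d$, which would give $u\le de^{-R}<\prod_jq_j$. Thus $K\supset[R,\infty)^d$ and $Q_\theta(K)\ge e^{-\theta dR}$. In particular, $Q_{\theta_0}(K)\ge1/e$.

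Under $Q_\theta$ the mean of $e^{\theta S/2}$ is $2^d$. For $\theta\le1$, Jensen's inequality therefore gives
$$\theta\,E_{Q_\theta}[S\mid K]\le2\ln\frac{2^d}{Q_\theta(K)}\le4dR.$$
We have $0\le W_i\le e$, and Jensen's inequality again gives
$$E[W_i]=\frac{Q_{\theta_{i+1}}(K)}{Q_{\theta_i}(K)}\ge\exp\big\{-(\theta_{i+1}-\theta_i)E_{Q_{\theta_i}}[S\mid K]\big\}\ge1/e.$$
So a single sample has relative variance at most $e^2$ at every stage. With exact sampling, $\hat u$ has mean $Q_1(K)=u$ and relative variance at most $\exp(e^2\zeta^2/120)-1\le\zeta^2/8$. By Chebyshev's inequality, it fails with probability at most $1/8$.

Since $J=O(dR\ln(2dR))$, there are polynomially many samples. It suffices to draw each within an inverse polynomial total variation distance, so that these distances sum to at most $1/8$. Restricting to $[0,R']^d$ discards conditional probability at most $d\,e^{dR-\theta_0R'}$, so a polynomial $R'\ge2R$ is enough. The convex body $K\cap[0,R']^d$ contains $[R,2R]^d$, and the logarithm of the density is linear on it.

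Finally, $0<g_\mu'\le\mu$ for $\mu\ge1$. Hence the right side of (12) can be evaluated to any absolute accuracy with polynomially many extra digits. Because $K$ is increasing, this gives a weak membership oracle, and Fact 1 applies. $\square$

**Proof of Theorem 4.** Part (i) is immediate from (5). For (ii), take $\delta,\delta'\in\Delta$ with $1/\delta'>1+1/\delta$. We use the fact that, for some $c_0>0$, it is NP-hard to approximate the maximum cut of an $n$-vertex graph of degree at most three within $c_0n$, cf. Alimonti and Kann [2] and Arora et al. [6].

*An optimization problem.* Let $\bar g_\mu(z)=z$ for $z\le0$ and $\bar g_\mu(z)=\mu z$ for $z\ge0$. Then $g_\mu-\bar g_\mu$ is bounded. We minimize $S(x)$ over $x\in[0,\infty)^D$ subject to constraints of the form
$$\chi(x):=\beta+\bar g_\mu(\xi-\delta x_i)-\delta_2x_j\le0,\qquad i<j,\quad\mu=\delta_2(1+1/\delta).\tag{13}$$
Only two types are used.

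- Type I has $\delta_2=\beta=\delta$ and $\xi=0$. It says that $x_i+x_j\ge1$.
- Type II has $\delta_2=\delta'$, $\beta=\delta'/2$ and $\xi=\delta'/(2\mu)$. It says that $x_i\ge\varphi(x_j)$. Here $\varphi$ is continuous, has slope $-\delta'/\delta$ on $[0,\frac12]$ and slope $-1/(1+\delta)$ on $[\frac12,1]$, and vanishes on $[1,\infty)$.

Both types hold when $x_j\ge1$, and both are preserved when variables increase. The function $f(y)=y+\varphi(y)$ is increasing. Its slopes on the two halves of $[0,1]$ are
$$a_1=1-\delta'/\delta,\qquad a_2=\delta/(1+\delta).$$
The assumption on $\delta$ and $\delta'$ is equivalent to $a_1>a_2$.

Fix an integer $m\ge6/(a_1-a_2)$, and take a graph of degree at most three with $n$ vertices and edge set $\mathcal E$. For each vertex $v$, introduce variables $y_{v,s,l}$ with $s\in\{0,1\}$ and $1\le l\le m$, and require $y_{v,0,l}+y_{v,1,l'}\ge1$ for all $l,l'$. Give each of these variables its own earlier variable, joined to it by a Type II constraint, so that its effective cost is $f(y)$. For each edge $vw$ and each $s$, introduce a variable $z$ with
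$$z+y_{v,s,l}\ge1,\qquad z+y_{w,1-s,l}\ge1\qquad\text{for all }l.$$
There are $O(n)$ variables and constraints.

We may replace each $y_{v,s,l}$ by $t_{v,s}=\min\{1,\min_ly_{v,s,l}\}$. The problem is then to minimize
$$m\sum_v\big[f(t_{v,0})+f(t_{v,1})\big]+\sum_{vw\in\mathcal E}\sum_{s=0}^1\big[1-\min(t_{v,s},t_{w,1-s})\big]$$
subject to $t_{v,0}+t_{v,1}\ge1$. Suppose that $t=t_{v,0}\le t_{v,1}$, and replace this pair by $(0,1)$. Since $1-t_{v,1}\le\min(t,\frac12)$, the first sum falls by at least $m(a_1-a_2)\min(t,\frac12)\ge3t$. The second sum rises by at most $3t$. The other case is symmetric. So some optimum has every pair equal to $(0,1)$ or $(1,0)$, and the optimal value is
$$\mathrm{OPT}=nm\big[f(0)+f(1)\big]+2|\mathcal E|-\mathrm{MaxCut}.\tag{14}$$

*The vine.* Let $T$ be a large constant. The first $D$ variables are independent and have threshold $1$. Write $E_i=Tx_i$ for them. For each constraint (13), append $\lceil e^{\beta T}\rceil$ variables. Each is joined to $i$ with parameter $\delta$ and to $j$ with parameter $\delta_2$, and has a rational threshold $q$ with $|\ln(q^{-\delta}-1)-\xi T|\le1$. All other pair copulas are $\Pi$. Integrating out the appended variables in (12) gives
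$$u=T^D\int_{[0,\infty)^D}e^{-TS(x)-\mathcal H(x)}\,dx,$$
where $\mathcal H$ is the sum over the constraints of
$$\lceil e^{\beta T}\rceil(1+1/\delta_2)\ln\big(1+e^{T(\chi(x)-\beta)+O(1)}\big).$$
Implied constants here do not depend on $T$ or $x$.

If $\chi(x)\le0$, this term is $O(1)$. Integrating over the points above an optimal solution gives
$$u\ge e^{-T\,\mathrm{OPT}-O(n)}.$$

For the upper bound, fix $0<\rho<\delta'/2$. If $\chi(x)>\rho$, the term is at least a constant multiple of $e^{\rho T}$, hence at least $T$ for large $T$. Any $x$ becomes feasible if we raise all variables by $\rho/\delta'$ and then raise $x_j$ by one for each constraint with $\chi(x)>\rho$. Therefore
$$TS(x)+\mathcal H(x)\ge T(\mathrm{OPT}-D\rho/\delta').$$
Since $TS+\mathcal H\ge S+(1-1/T)(TS+\mathcal H)$, it follows that
$$u\le T^De^{-(T-1)(\mathrm{OPT}-D\rho/\delta')}.$$

As $\mathrm{OPT}\le D=O(n)$, the two bounds give
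$$-\frac{\ln u}T=\mathrm{OPT}+O\Big(\Big(\rho+\frac{\ln T}T\Big)n\Big).$$
Choose $\rho$ and then $T$ so that the error is at most $c_0n/3$. The dimension is now $d=O(n)$. For small $c$, an approximation of $u$ within a factor $e^{cd}$ determines the maximum cut within $c_0n$, by (14). $\square$
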